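\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cE}{\mathcal{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\title{When Can Cascading Bandits Resist Attacks of Unknown Budget?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An attacker who sees the recommended list before corrupting the click can cause linear regret with a budget comparable to the learner's uncorrupted regret. We determine exactly which manipulations are responsible for this in cascading bandits. Describe the attacker by a directed graph of permitted edits on the outcomes $1,\dots,K+1$, where $K+1$ means no click. We prove that regret $O(\log T+C)$ is achievable without knowing the budget $C$ if and only if, for some position $k$, the graph has no path from $k$ to $k+1$. One algorithm achieves this for all such graphs without being told which one it faces. In particular, click deletion cannot be resisted with one slot but can be resisted with two. Against deletion we give an efficient algorithm with regret $O(\sum_{e>K}\log T/(f^*\Delta_e)+KC/\beta)$ plus a term independent of $T$ and $C$. Here $f^*$ is the optimal click probability and $\beta$ is the smallest click probability of $K-1$ items. We prove matching lower bounds for both terms. Deletion can also be resisted in the dependent click and multinomial logit models, but not in the position-based model.
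\end{abstract}

\section{Introduction}
In cascading bandits an agent repeatedly displays $K$ out of $L$ items, and each user clicks the first attractive one \citep{kveton,combes}. Xie, Chen, Wang and Li \citep{xie} asked whether logarithmic regret can survive click fraud in this model. Their attacker sees the list and the user's reaction, and then rewrites the feedback in at most $C$ rounds. The goal is regret logarithmic in the horizon $T$ and linear in $C$, preferably without knowing $C$.

For an unrestricted attacker and unknown $C$, this goal is unattainable. An agent with logarithmic regret displays an apparently poor item only $O(\log T)$ times, so an attacker can hide a good item by corrupting just those rounds. This argument is well known for multi-armed and linear bandits \citep{liushroff,he,wangattack}. With a single slot it needs only the ability to \emph{delete} clicks. That is troubling, because authentication can make clicks hard to forge \citep{juels} but cannot ensure that they arrive.

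We show that ranked lists offer a defense that single recommendations do not. Place a doubtful item $e$ above a familiar item $a$. Then $a$ is clicked with probability $(1-w_e)w_a$, where $w$ denotes attraction probabilities. An attractive item thus casts a \emph{shadow} on the items below it, and the agent can judge $e$ by its shadow instead of its clicks. Deleting clicks deepens the shadow, so it can only make $e$ look better. To make $e$ look worse, the attacker must distort the baseline against which the shadow is measured. That baseline comes from lists displayed a constant fraction of the time, and distorting it is expensive.

This observation leads to a complete classification of attackers by the edits they can make. Table~\ref{tab} gives examples. Our contributions are as follows.
\begin{itemize}
\item \textbf{A dichotomy} (Theorem~\ref{thm:dich}). Regret $O(\log T+C)$ with unknown $C$ is possible exactly when, for some $k$, no sequence of permitted edits turns outcome $k$ into outcome $k+1$. Otherwise no algorithm has sublinear regret against all sublinear budgets.
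\item \textbf{A universal algorithm} (Theorem~\ref{thm:agn}). \emph{ShadowAgnostic} resists every such attacker without knowing the permitted edits, the budget or the horizon. It also applies to other click models.
\item \textbf{Optimal rates against deletion} (Theorems~\ref{thm:known} and~\ref{thm:lower}). When the permitted edits are known, \emph{ShadowKnown} has an explicit bound whose corruption term involves neither $L$, nor $T$, nor the gaps. For deletion, we match its logarithmic term and its corruption term by lower bounds.
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{lc}
\toprule
What the attacker may do & $O(\log T+C)$ with unknown $C$\\
\midrule
Delete clicks, $K=1$ & impossible\\
Delete clicks & possible\\
Delete clicks or move them up & possible\\
Delete clicks or move them down & impossible\\
Delete clicks or add a click to a clickless round & impossible\\
Anything except delete a click & possible\\
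Anything except create a click in one fixed slot $j\ge2$ & possible\\
Anything except create a click in the top slot & impossible\\
\bottomrule
\end{tabular}
\caption{Consequences of Theorem~\ref{thm:dich}. All rows but the first assume $K\ge2$.}
\label{tab}
\end{table}

\section{Related Works}
\subsection{Cascading Bandits}
Logarithmic regret for cascading bandits was established in \citep{kveton,combes}, and minimax rates in \citep{vial}. Related bandit problems use the dependent click \citep{katariya}, position-based \citep{lagree} and multinomial logit \citep{agrawal} models. Kaluguri and Karamchandani \citep{kaluguri} study cascades with stochastic observation errors. Reading a click as evidence against the items above it goes back to Joachims \citep{joachims}. Our point is that an attacker who deletes clicks cannot manufacture this evidence.

\subsection{Bandits Robust to Adversarial Corruptions}
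If corruptions are fixed before the action is drawn, randomization handles an unknown budget \citep{lykouris,gupta,zimmert}. Golrezaei et al.\ \citep{golrezaei} use this approach for ranking with fake users. Attackers who see the action are studied in \citep{jun,liushroff}, and for ranking in \citep{zuo,wangrank}. Against them, Wang et al.\ \citep{wangattack} obtain $\tilde O(\sqrt{LT}+LC^2)$ for $L$ arms and unknown $C$, and explain why $\mathrm{polylog}(T)+\mathrm{poly}(C)$ is impossible.

For cascades with unknown $C$, Xie et al.\ \citep[Theorem 4]{xie} state a bound of order $(1+C)\log^2T$. Ghaffari et al.\ \citep{ghaffari}, who adopt their corruption measure, state $O(LC+L\log T/\Delta)$. Neither bound is attainable against the unrestricted attacker defined in \citep{xie}; see Section~\ref{sec:disc}.

Two earlier ways around the impossibility are closest to ours. Feng, Parkes and Xu \citep{feng} show that standard algorithms tolerate arms that inflate their own rewards. We use their insight that optimism survives errors in the optimistic direction. Rangi et al.\ \citep{rangi} let the agent verify selected rewards. Our agent verifies nothing, and our attacker may suppress rewards. Structure is also known to obstruct some targeted attacks on linear bandits \citep{wanglinear}. Finally, alternating between finding a candidate and auditing it follows \citep{lee,wei}.

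\section{Problem Setup}
There are $L$ items and $K<L$ positions. An \emph{instance} is a vector $w\in(0,1)^L$ whose $K$ largest entries are strictly larger than the rest. For the analysis we label items so that $w_1\ge\dots\ge w_K>w_{K+1}\ge\dots\ge w_L$. Put $A^*=[K]$, $\Delta_e=w_K-w_e$ and $\Delta=\Delta_{K+1}$. A list $A=(a_1,\dots,a_K)$ consists of distinct items, and $w_A=(w_{a_1},\dots,w_{a_K})$. We also write $A$ for its set of items. The notation $x[k\leftarrow s]$ means that entry $k$ of a vector or list $x$ is replaced by $s$.

A \emph{click model} has a finite outcome set $\cY$. It assigns to each $x\in(0,1)^K$ a law $P_x$ on $\cY$ and a mean reward $f(x)\in[0,1]$. In the cascade model $\cY=[K+1]$, and with the convention $x_{K+1}=1$,
\[
P_x(j)=x_j\prod_{i<j}(1-x_i),\qquad f(x)=1-P_x(K+1).
\]
An \emph{attack graph} $G$ is a directed graph on $\cY$. Round $t$ proceeds as follows.
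\begin{itemize}
\item The agent displays a list $A_t$.
\item A fresh user produces $Y_t\sim P_{w_{A_t}}$.
\item The attacker reports $\tilde Y_t$, which is either $Y_t$ or an out-neighbor of $Y_t$ in $G$.
\item The agent observes $\tilde Y_t$.
\end{itemize}
The attacker knows $w$, the algorithm and everything that has happened, including $A_t$ and the user's attraction indicators. It does not know future randomness. It has \emph{budget} $C$ if $\tilde Y_t\ne Y_t$ in at most $C$ rounds. The complete graph gives the attacker of \citep{xie}. The \emph{deletion graph} has the edges $j\to K+1$ for $j\le K$. With $f^*=f(w_1,\dots,w_K)$, the regret is
\[
R(T)=\EE\sum_{t=1}^T\big(f^*-f(w_{A_t})\big),\qquad T\ge2 .
\]
We call $G$ \emph{resistible} if some algorithm that is not given $C$ satisfies $R(T)\le D(w)(\log T+C)$ for all instances, horizons, budgets and attackers, with $D(w)$ finite.

Our general results use the following assumption.
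\begin{assumption}\label{ass}
The law $P_x$ has full support and is continuous in $x$. There is a map $\Phi$ from laws on $\cY$ to $(0,1)^K$ that is continuous at each $P_x$ and satisfies $\Phi(P_x)=x$. The reward $f$ is strictly increasing in each coordinate, and sorting $x$ in decreasing order does not decrease it.
\end{assumption}
The cascade model satisfies it with $\Phi_k(Q)=Q(k)/Q(\{k,\dots,K+1\})$ for laws $Q$ of full support.

A set $V\subseteq\cY$ is \emph{unforgeable} if no edge of $G$ enters $V$ from outside. In that case
$\II\{\tilde Y_t\in V\}\le\II\{Y_t\in V\}$.
A pair $(k,V)$ is a \emph{shadow} if $P_x(V)$ is strictly decreasing in $x_k$ for all values of the other coordinates. A \emph{witness} is a shadow whose set is unforgeable. For deletion in the cascade model with $K\ge2$, the pair $(1,\{2,\dots,K\})$ is a witness.

\section{Algorithms}
Both algorithms keep a candidate list and work in epochs of doubling length. In each epoch they measure the candidate afresh and use shadows to check that no outside item is better. They search for a new candidate only if a check fails. Evidence against outside items is reused across epochs, which is safe because it cannot be forged.

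\subsection{The Shadow Index and the Repair Procedure}
Consider the cascade model with a known witness $(k,V)$. A \emph{context} $S$ is an ordered tuple of $K-1$ distinct items, and $S\oplus e$ is the list obtained by inserting $e\notin S$ at position $k$. Since $P_x(V)$ is affine and strictly decreasing in $x_k$,
\[
\mu_S(e):=P_{w_{S\oplus e}}(V)=h_S+g_S(1-w_e),\qquad h_S\ge0,\quad g_S>0,\quad h_S+g_S\le1 .
\]
Epoch $m$ uses the parameters
\[
u=2^m,\qquad n=Ku,\qquad \ell=4\log(Ln).
\]
A \emph{counter} for $S\oplus e$ stores a number $N$ of displays and the fraction $\tilde\mu$ of their reports that lie in $V$. Its \emph{index} is
\[
I(e)=\sqrt{\tilde\mu}-\sqrt{\ell/N},
\]
with $I(e)=-\infty$ when $N=0$. A small index means that $e$ may be attractive.

Algorithm~\ref{alg:repair} improves a candidate by reconsidering each of its members once.

\begin{algorithm}[h]
\caption{\emph{Repair}$(A)$ in epoch $m$, where $A=\{a_1,\dots,a_K\}$}
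\label{alg:repair}
\begin{algorithmic}[1]
\FOR{$i=1,\dots,K$}
\STATE Let $S_i=(a'_1,\dots,a'_{i-1},a_{i+1},\dots,a_K)$. Start a fresh counter for each $e\notin S_i$.
\STATE For $u$ rounds, display $S_i\oplus e$ for an item $e$ of smallest index and update its counter.
\STATE Draw $a'_i$ from the items with $N\ge u/(2L)$, with probability proportional to $N$.
\ENDFOR
\STATE Return $\{a'_1,\dots,a'_K\}$.
\end{algorithmic}
\end{algorithm}

\subsection{The \emph{ShadowKnown} Algorithm}
Algorithm~\ref{alg:known} compares outside items with a single member of the candidate, the \emph{pivot}. This avoids a factor $K$ in the logarithmic term. It checks separately that the pivot is nearly the weakest member. That check only reorders the candidate, so it costs no regret when the candidate is optimal.

\begin{algorithm}[h]
\caption{\emph{ShadowKnown}, given a witness $(k,V)$}
\label{alg:known}
\begin{algorithmic}[1]
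\STATE Let $A$ be any set of $K$ items.
\FOR{$m=1,2,\dots$}
\STATE For each $a\in A$, display $A$ with $a$ on top $u$ times. Let $\hat w_a$ be the fraction of reports equal to $1$.
\IF{$m\in\{1,2,4,8,\dots\}$ or \emph{Repair} ran in epoch $m-1$}
\STATE Choose a pivot $p\in\arg\min_{a\in A}\hat w_a$, and let $S$ be $A\setminus\{p\}$ in any order.
\STATE Start a fresh counter for $S\oplus e$ for each $e\notin A$.
\ENDIF
\STATE Display $A$ with $p$ on top $n$ times. Let $\hat w_0$ be the fraction of reports equal to $1$.
\STATE Display $S\oplus p$ for $n$ rounds. Let $\theta$ be the fraction of reports in $V$.
\WHILE{some $e\notin A$ has $I(e)\le\sqrt\theta$, and this epoch has had fewer than $n$ probes}
\STATE \emph{Probe} $e$: display $S\oplus e$ and update its counter.
\ENDWHILE
\IF{$\hat w_0>\min_{a\in A}\hat w_a+2u^{-1/8}$, or some $e\notin A$ still has $I(e)\le\sqrt\theta$}
\STATE $A\leftarrow\emph{Repair}(A)$.
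\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{The \emph{ShadowAgnostic} Algorithm}
Algorithm~\ref{alg:agn} works in any click model satisfying Assumption~\ref{ass}. It does not know which shadow is unforgeable, so it requires all shadows to agree before it dismisses an item. An optional allowance $C_0\ge0$, zero by default, lets it tolerate some forgeries. For each list $B$ it stores the number $N(B)$ of probes of $B$ and the empirical law $Q_B$ of their reports. These statistics are never reset.

\begin{algorithm}[h]
\caption{\emph{ShadowAgnostic}}
\label{alg:agn}
\begin{algorithmic}[1]
\STATE Let $A$ be any list.
\FOR{$m=1,2,\dots$}
\STATE Display $A$ for $2^m$ rounds. Apply $\Phi$ to the empirical law of the reports to get $\hat x$.
\STATE For a shadow $(k,V)$ and $e\notin A$, put $B=A[k\leftarrow e]$. Call $(k,V,e)$ \emph{open} if $N(B)=0$ or
\[
Q_B(V)-\sqrt{m/N(B)}-C_0/N(B)\le P_{\hat x[k\leftarrow\min\hat x]}(V).
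\]
\STATE While some triple is open and this epoch has had fewer than $2^m$ probes, probe (display) its list $B$.
\IF{no triple is open}
\STATE Sort $A$ in decreasing order of $\hat x$.
\ELSE
\STATE For each item, display a list containing it $2^m$ times and estimate its attraction using $\Phi$.
\STATE Let $A$ be the $K$ items with the largest estimates, in decreasing order.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}
All proofs are in the Appendix.

\subsection{Regret Analysis of ShadowKnown}
Define
\[
\beta=\min_S g_S,\qquad v_S=\frac{h_S+g_S}{g_S^2}\le\beta^{-2},\qquad \Gamma=\frac{KL}{\beta\Delta}.
\]
Let $v^*$ be the largest $v_S$ over orderings $S$ of the sets $A^*\setminus\{p\}$ with $p\in A^*$ and $w_p\le2w_K$. The algorithm knows none of these quantities. The \emph{deficit} of a list is $d(A)=\sum_{b\in A^*}w_b-\sum_{a\in A}w_a$, which bounds its regret in one round.

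Let $C_m$ be the number of corrupted rounds in epoch $m$, and let $m_0$ be the least $m$ with $2^m\ge(16\Gamma)^8$. Behind each fraction $\hat w_a,\hat w_0,\theta$ and each counter used in epoch $m$ lies a sequence of \emph{uncorrupted} indicators, with some mean $\mu$. Let $\cE_m$ be the event that, for every such sequence and every prefix observed by the end of the epoch, the prefix length $N$ and average $\hat\mu$ satisfy
\[
|\sqrt{\hat\mu}-\sqrt\mu|\le\sqrt{\ell/N}.
\]

The first lemma says that the index stays optimistic under any budget, and that the attacker must pay to keep a poor item in play.
\begin{lemma}\label{lem:index}
On $\cE_m$, consider a counter for $S\oplus e$ in epoch $m$ with $N$ displays, $c$ of them corrupted. Then $I(e)\le\sqrt{\mu_S(e)}$. Moreover, if $\theta\ge0$ and $z>0$ satisfy $\mu_S(e)-\theta\ge g_Sz$ and $I(e)\le\sqrt\theta$, then
\[
N\le\max\Big\{\frac{64v_S\ell}{z^2},\ \frac{2c}{\beta z}\Big\}.
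\]
\end{lemma}

The next two lemmas charge the deficit of the next candidate to the current epoch's corruption.
\begin{lemma}\label{lem:repair}
Let $m\ge m_0$. There is a random variable $X_m\ge0$, equal to zero if Repair does not run, with $\EE[X_m\II\{\cE_m\}]\le8\EE[C_m]/(\beta u)$. If $\cE_m$ holds and Repair$(A)$ returns $A'$, then:
\begin{enumerate}
\item[(a)] $d(A')\le2X_m$;
\item[(b)] the deficits of the lists displayed by Repair sum to at most $2n(d(A)+X_m)+4C_m/\beta+258\Gamma^2\ell$;
\item[(c)] $X_m=0$ if $u\ge16\Gamma C$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:audit}
Let $m\ge m_0$. If $\cE_m$ holds and Repair does not run in epoch $m$, then $d(A)\le6C_m/(\beta u)$.
\end{lemma}

\begin{theorem}\label{thm:known}
In the cascade model, given a witness, ShadowKnown satisfies
\[
R(T)\le O\Big(v^*\sum_{e>K}\frac{\log T}{\Delta_e}+\frac{KC}{\beta}+K\Gamma^8\Big)
\]
for all $T$ and $C$, with an absolute implied constant. For deletion with $K\ge2$ and the witness $(1,\{2,\dots,K\})$, we have $v^*\le3/f^*$, and $\beta$ is the smallest click probability of a list of $K-1$ items.
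\end{theorem}

\subsection{Regret Analysis of ShadowAgnostic}
\begin{theorem}\label{thm:agn}
Let Assumption~\ref{ass} hold. Consider any attacker with budget $C$ for which some shadow $(k,V)$ has at most $C_0$ rounds with $Y_t\notin V$ and $\tilde Y_t\in V$. Then ShadowAgnostic satisfies
\[
R(T)\le D(w)\,(\log T+C+C_0),
\]
where $D(w)$ depends only on $w$ and the click model. In particular, with $C_0=0$ it resists every attack graph that has a witness.
\end{theorem}

\subsection{Lower Bounds and the Dichotomy}
\begin{theorem}\label{thm:imp}
Let Assumption~\ref{ass} hold, and suppose that $P_x(V)$ is nondecreasing in every coordinate for every unforgeable $V$. Then there are instances $\lambda,w$ and a constant $\gamma>0$ with the following property. If an algorithm has regret $R_0$ at horizon $T$ on $\lambda$ without attack, then some attacker with budget $C=\lfloor2R_0/\gamma\rfloor$ forces $R(T)\ge\gamma(T-C)/2$ on $w$.
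\end{theorem}

In the cascade model, Theorems~\ref{thm:agn} and~\ref{thm:imp} together cover every graph.
\begin{theorem}[Dichotomy]\label{thm:dich}
For the cascade model and any attack graph $G$, the following are equivalent.
\begin{enumerate}
\item[(i)] For some $k\in[K]$, there is no directed path from $k$ to $k+1$ in $G$.
\item[(ii)] $G$ has a witness.
\item[(iii)] $G$ is resistible.
\item[(iv)] Some algorithm that is not given $C$ has $R(T)=o(T)$ on every instance whenever $C=o(T)$.
\end{enumerate}
\end{theorem}

Both main terms of Theorem~\ref{thm:known} are necessary against deletion.
\begin{theorem}\label{thm:lower}
Consider the cascade model with $K\ge2$ and the deletion graph. Let $q\ge1$ be an integer.
\begin{enumerate}
\item[(a)] Suppose an algorithm that is not given $C$ satisfies $R(T)\le D(w)(1+C)^q\log^qT$ for all instances, $T$, $C$ and attackers. Then on every instance with $f^*\le1/2$ and $w_{K-1}>w_K$, its regret without attack satisfies
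\[
\liminf_{T\to\infty}\frac{R(T)}{\log T}\ge\frac1{24}\sum_{e>K}\frac1{f^*\Delta_e}.
\]
\item[(b)] Fix $K$ and $0<b\le1/200$. Suppose an algorithm that is not given $C$ satisfies
\[
R(T)\le\alpha C+D(\Delta)(L\log T)^q
\]
for all $L$, $T$, $C$, attackers and instances with $\beta\ge b$, where $\alpha$ and the function $D$ do not depend on $L$. Then $\alpha\ge K/(3072\,q\,b)$.
\end{enumerate}
\end{theorem}
ShadowKnown satisfies the hypothesis of (a), and it matches the conclusion up to an absolute constant on each such instance. It satisfies the hypothesis of (b) with $q=8$ and $\alpha=O(K/b)$.

\subsection{Discussions}\label{sec:disc}
\begin{itemize}
\item \textbf{The unrestricted attacker.} For the complete graph, Theorem~\ref{thm:imp} excludes every bound of the form $\mathrm{poly}(C,\log T)$ with unknown $C$. Taking failure probability $1/T$ shows that Theorem~4 of \citep{xie} cannot hold for the protocol stated there. Its proof treats a round's corruption as independent of which internal copy of the algorithm is sampled. This is valid in the model of \citep{lykouris}, but not once the attacker sees the list.

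\item \textbf{What must be protected.} It suffices to prevent forged clicks in any one slot other than the first. By Theorem~\ref{thm:agn}, it even suffices to know a bound $C_0$ on the forgeries in that slot. The amount of all other corruption may remain unknown.

\item \textbf{Other click models.} Xie et al.\ propose extending robustness to other click models. The three below satisfy Assumption~\ref{ass}, since $x$ can be solved for from the click probabilities of the positions. Let $K\ge2$, and let the attacker delete any of the clicks in a round.

In the multinomial logit model, $P_x(j)=x_j/\sum_{i\le K+1}x_i$ and $f=1-P_x(K+1)$. In the dependent click model, the user stops after a click at $j$ with a known probability $\sigma_j$, where $1>\sigma_1\ge\dots\ge\sigma_K>0$, and $f=1-\prod_j(1-\sigma_jx_j)$. In both models the probability of a click at position $2$ strictly decreases in $x_1$. So deletion is resistible by Theorem~\ref{thm:agn}.

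In the position-based model, clicks are independent with probabilities $\chi_jx_j$, where $1\ge\chi_1\ge\dots\ge\chi_K>0$ are known, and $f=\sum_j\chi_jx_j/K$. The unforgeable sets are the increasing subsets of $\{0,1\}^K$, whose probabilities are nondecreasing in $x$. So deletion is not resistible, by Theorem~\ref{thm:imp}.

\item \textbf{Limitations.} Our bounds hold in expectation and rely on the click model being correct. The term $K\Gamma^8$ is not optimized. ShadowAgnostic enumerates all shadows, and we claim no polynomial bound on its constant. For general click models, some graphs may satisfy the hypothesis of neither Theorem~\ref{thm:agn} nor Theorem~\ref{thm:imp}.
\end{itemize}

\section{Conclusion}
We characterized the attack graphs that a cascading bandit can resist when the attacker sees the list and the budget is unknown. The agent needs an event that cannot be forged and that becomes less likely as an item improves. Competition between positions provides such an event against deletion, and we determined the resulting logarithmic and corruption terms up to constants. An exact criterion for all click models, and optimal rates when the graph is unknown, remain open.

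\appendix
\section{Preliminary Facts}
\paragraph{Deficits.} In the cascade model,
\begin{equation}\label{eq:def}
(1-f^*)\,d(A)\le f^*-f(w_A)\le d(A).
\end{equation}
To see this, match $A^*\setminus A$ with $A\setminus A^*$ in pairs $(b,e)$, so that $w_b>w_e$. The upper bound holds because $f$ is symmetric and $1$-Lipschitz in each coordinate. For the lower bound,
\[
\frac{1-f(w_A)}{1-f^*}=\prod_{(b,e)}\Big(1+\frac{w_b-w_e}{1-w_b}\Big)\ge1+d(A).
\]
Every deficit is either $0$ or at least $\Delta$. Hence, for $y\ge0$,
\begin{equation}\label{eq:absorb}
d(A)\le y+\Delta/2\quad\Longrightarrow\quad d(A)\le2y.
\end{equation}

\paragraph{Concentration.} Chernoff's bound and the inequality $\mathrm{kl}(a,b)\ge(\sqrt a-\sqrt b)^2$ show that an average of $N$ independent Bernoulli$(\mu)$ variables satisfies $|\sqrt{\hat\mu}-\sqrt\mu|\le\sqrt{\ell/N}$ except with probability $2e^{-\ell}$.

Each sequence in the definition of $\cE_m$ is an initial segment of an i.i.d.\ sequence, conditionally on the history when it starts. Epoch $m$ uses at most $L+2+KL\le3KL$ sequences, each of length at most $2n$. A union bound that also ranges over the $m$ possible starting epochs gives
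\begin{equation}\label{eq:prob}
\PP(\cE_m^c)\le12mKLn\,e^{-\ell}\le12m4^{-m}/n .
\end{equation}
On $\cE_m$, the uncorrupted versions of $\hat w_a$, $\hat w_0$ and $\theta$ are within $\eta:=2\sqrt{\ell/u}$ of their means.

\paragraph{Parameters.} For $m\ge m_0$ we have $u\ge(16\Gamma)^8\ge\max\{2^{32},KL\}$. Thus $\ell\le8\log u\le\sqrt u/64$, and
\begin{equation}\label{eq:par}
\ell\le6m,\qquad \eta\le\frac{u^{-1/4}}4\le\frac{\beta\Delta}8,\qquad u^{-1/8}\le\frac1{16\Gamma},\qquad \frac{256K^2\ell}{\beta^2\Delta^2}\le\frac u{8L}.
\end{equation}

\section{Proof of Lemma~\ref{lem:index}}
Both claims are trivial for $N=0$. Otherwise let $\mu=\mu_S(e)$, and let $\hat\mu$ be the uncorrupted average. Unforgeability gives $\tilde\mu\le\hat\mu$, so $I(e)\le\sqrt\mu$ on $\cE_m$.

For the second claim, put
\[
\delta=\sqrt\mu-\sqrt\theta=\frac{\mu-\theta}{\sqrt\mu+\sqrt\theta}\ge\frac{z}{2\sqrt{v_S}}.
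\]
Suppose $N>64v_S\ell/z^2$. Then $\sqrt{\ell/N}\le\delta/4$, so $\sqrt{\hat\mu}\ge\sqrt\mu-\delta/4$ and $\sqrt{\tilde\mu}\le\sqrt\theta+\delta/4$. Therefore
\[
\frac cN\ge\hat\mu-\tilde\mu\ge\frac\delta2(\sqrt\mu+\sqrt\theta)=\frac{\mu-\theta}2\ge\frac{\beta z}2 .
\]
This gives $N\le 2c/(\beta z)$. \qed

\section{Proof of Lemma~\ref{lem:repair}}
For $e\notin S_i$ define
\[
\varepsilon_i(e)=\max_{b\notin S_i}w_b-w_e,\qquad
\bar\varepsilon_i(e)=\varepsilon_i(e)\,\II\{\varepsilon_i(e)>\Delta/(2K)\},\qquad
X_m=\sum_{i=1}^K\bar\varepsilon_i(a'_i).
\]

\paragraph{One step.} Fix $i$ and suppose the inequalities defining $\cE_m$ hold for the counters of step $i$. This event contains $\cE_m$ and is determined before $a'_i$ is drawn. Let $e$ have $\varepsilon:=\bar\varepsilon_i(e)>0$. Let it be displayed $N_e\ge1$ times in this step, with $c_e$ displays corrupted.

Let $b$ be a best item outside $S_i$. Just before the last display of $e$, we have $I(e)\le I(b)\le\sqrt{\mu_{S_i}(b)}$. Lemma~\ref{lem:index} with $\theta=\mu_{S_i}(b)$ and $z=\varepsilon$ gives
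\begin{equation}\label{eq:step}
N_e-1\le\max\Big\{\frac{64\ell}{\beta^2\varepsilon^2},\ \frac{2c_e}{\beta\varepsilon}\Big\}.
\end{equation}
By \eqref{eq:par}, the first term is at most $u/(8L)$. If $e$ is eligible for the draw, then $N_e-1\ge N_e/2\ge u/(4L)$. So the second term applies, and $N_e\varepsilon\le4c_e/\beta$.

The eligible items account for at least $u/2$ displays. The conditional mean of $\bar\varepsilon_i(a'_i)$ is therefore at most $8\sum_ec_e/(\beta u)$. Summing over $i$ gives the bound on $\EE[X_m\II\{\cE_m\}]$.

An eligible item with $\varepsilon>0$ also satisfies $u\Delta/(4KL)<N_e\varepsilon\le4C/\beta$, which forces $u<16\Gamma C$. This proves (c).

\paragraph{Part (a).} We claim that there is a bijection $\pi:[K]\to A^*$ with $\pi(i)\notin S_i$ for every $i$. Take steps $i_1<\dots<i_r$. The context $S_{i_1}$ has $K-1$ members, including $a_{i_2},\dots,a_{i_r}$. The current set always has distinct members, so $a_{i_s}\notin S_{i_s}$. Hence $|\bigcap_sS_{i_s}|\le K-r$, and at least $r$ members of $A^*$ lie outside some $S_{i_s}$. Hall's theorem gives $\pi$.

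Since $w_{\pi(i)}\le w_{a'_i}+\varepsilon_i(a'_i)$, we get $d(A')\le X_m+\Delta/2$. Now apply \eqref{eq:absorb}.

\paragraph{Part (b).} Because $a_j\notin S_j$, replacing $a_j$ by $e$ raises the deficit by at most $\varepsilon_j(e)$. Thus
\[
d(S_i\oplus e)\le d(A)+\sum_{j<i}\varepsilon_j(a'_j)+\varepsilon_i(e)\le d(A)+X_m+\bar\varepsilon_i(e)+\Delta/2 .
\]
By \eqref{eq:absorb}, this deficit is at most $2(d(A)+X_m+\bar\varepsilon_i(e))$. By \eqref{eq:step},
\[
N_e\bar\varepsilon_i(e)\le1+\frac{128K\ell}{\beta^2\Delta}+\frac{2c_e}\beta .
\]
Summing over the $n$ rounds and the at most $KL$ pairs $(i,e)$ proves (b). \qed

\section{Proof of Lemma~\ref{lem:audit}}
Every $e\notin A$ ends the epoch with $I(e)>\sqrt\theta$. Lemma~\ref{lem:index} then gives $\mu_S(e)>\theta\ge\mu_S(p)-\eta-C_m/n$. Hence
\[
w_e-w_p\le(\eta+C_m/n)/\beta .
\]
Let $c_a$ count the corrupted rounds used for $\hat w_a$, so that $\sum_ac_a\le C_m$. Since $\hat w_0\le\hat w_a+2u^{-1/8}$ for every $a\in A$,
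\[
w_p-w_a\le2u^{-1/8}+2\eta+C_m/n+c_a/u .
\]
Add these inequalities over a matching of $e\in A^*\setminus A$ with $a\in A\setminus A^*$. Using $n=Ku$ and \eqref{eq:par},
\[
d(A)\le\frac{K(3\eta+2u^{-1/8})}\beta+\frac{3C_m}{\beta u}\le\frac\Delta2+\frac{3C_m}{\beta u}.
\]
The claim follows from \eqref{eq:absorb}. \qed

\section{Proof of Theorem~\ref{thm:known}}
By \eqref{eq:def}, it suffices to bound the expected sum of deficits in epochs $1,\dots,M$, where $M=\lceil\log_2T\rceil$. We extend the interaction beyond $T$ without corruption. Write $A^m$ for the candidate at the start of epoch $m$, and $n_m=K2^m$. The epoch has at most $5n_m$ rounds, each with deficit at most $K$.

Call epoch $m$ \emph{regular} if $m>m_0$ and $\cE_{m-1}\cap\cE_m$ holds. In all other epochs we use the better bound of $1$ on the regret of a round. Epochs $m\le m_0$ then cost $O(K\Gamma^8)$. By \eqref{eq:prob}, the remaining irregular epochs cost $O(1)$ in expectation.

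\paragraph{Step 1: probes.} In a regular epoch, a probe of $e$ has deficit $d(A^m)+z_e$, where $z_e=w_p-w_e$. If $z_e\le\Delta/2$, this is at most $2d(A^m)$ by \eqref{eq:absorb}. Over probes with $\Delta/2<z_e\le4C_m/(\beta n)$, the values $z_e$ sum to at most $4C_m/\beta$.

Call the remaining probes \emph{heavy}. For a heavy probe, \eqref{eq:par} gives
\[
\theta\le\mu_S(p)+\eta+C_m/n\le\mu_S(p)+\beta z_e/2,
\]
so $\mu_S(e)-\theta\ge g_Sz_e/2$. By Lemma~\ref{lem:index}, just before the probe its counter satisfies
\begin{equation}\label{eq:heavy}
N\le\max\Big\{\frac{256v_S\ell}{z_e^2},\ \frac{4c}{\beta z_e}\Big\}.
\end{equation}
The value $z_e$ is constant during the life of a counter. Its sum over the heavy probes of that counter is therefore at most
\[
\big(1+256v_S\ell/z_e\big)+4c/\beta,
\]
with $\ell$ and $c$ taken at the last heavy probe. Over all counters, the terms $4c/\beta$ sum to at most $4C/\beta$.

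We call the term in parentheses \emph{overhead} and assign it to the epoch of that last probe. We also count the term $258\Gamma^2\ell$ of Lemma~\ref{lem:repair}(b) as overhead. The overhead of a regular epoch $m$ is $O(\Gamma^2m)$.

\paragraph{Step 2: everything except overhead.} Apart from the terms just treated, a regular epoch costs at most
\[
7n_md(A^m)+2n_mX_m+8C_m/\beta .
\]
On $\cE_{m-1}$, Lemmas~\ref{lem:repair} and~\ref{lem:audit} give $d(A^m)\le2X_{m-1}+6C_{m-1}/(\beta2^{m-1})$. Hence
\[
\EE[n_md(A^m)\II\{\cE_{m-1}\}]\le\frac{44K\,\EE C_{m-1}}\beta,\qquad
\EE[n_mX_m\II\{\cE_m\}]\le\frac{8K\,\EE C_m}\beta .
\]
Summing over $m$ gives $O(KC/\beta)$.

\paragraph{Step 3: overhead.} Let $m_1$ be the least $m$ with $2^m\ge(16\Gamma)^8(C+1)^2$. For $m\ge m_1$ we have $u\ge32\Gamma C$ and $C/u\le u^{-1/4}/4$. Two facts follow on $\cE_m$:
\begin{itemize}
\item $A^{m+1}=A^*$, by Lemma~\ref{lem:repair}(a),(c) and Lemma~\ref{lem:audit};
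\item $\hat w_a$ and $\hat w_0$ are within $u^{-1/4}/2$ of $w_a$ and $w_p$, respectively.
\end{itemize}
Group the epochs into blocks $[r,2r)$, where $r$ is a power of two. The blocks with $r\le m_1$ have total overhead
\[
O(\Gamma^2m_1^2)=O\big(\Gamma^2\log^2\Gamma+\Gamma^2\sqrt C\big)=O(\Gamma^4+C).
\]
Call a block with $r>m_1$ \emph{good} if $\cE_m$ holds for all $r-1\le m<2r$. By \eqref{eq:prob}, it fails to be good with probability $O(r4^{-r})$. Its overhead is always $O(\Gamma^2r^2)$. So blocks that are not good contribute $O(\Gamma^2)$ in expectation.

In a good block the candidate is always $A^*$. The pivot chosen in epoch $r$ satisfies $w_p\le w_K+2^{-r/4}\le2w_K$. We show by induction that Repair does not run in the block, so that this pivot and its counters are kept throughout. In epoch $m\in[r,2r)$,
\[
\hat w_0-\min_a\hat w_a\le2^{-r/4}+2^{-m/4}\le2\cdot2^{-m/8}.
\]
Moreover $z_e\ge\Delta_e$, so every probe is heavy. The right side of \eqref{eq:heavy} is at most $u/(8L)$. The epoch therefore has at most $L+u/8<n$ probes, and the loop ends with $I(e)>\sqrt\theta$ for all $e\notin A$. Neither condition for Repair holds.

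A good block thus has one counter for each $e>K$, and overhead $O(r\,v^*\sum_{e>K}1/\Delta_e)$. The values $r\le M$ sum to at most $2M$. This proves the regret bound.

\paragraph{Deletion.} Here $h_S=0$, and $g_S$ is the click probability of $S$, so $v_S=1/g_S$. If $S$ orders $A^*\setminus\{p\}$ and $w_p\le2w_K$, then $g_S\ge w_K$ and $f^*\le g_S+w_p\le3g_S$. Hence $v^*\le3/f^*$. \qed

\section{Proof of Theorem~\ref{thm:agn}}
In this proof, implied constants depend on $w$ and the click model. Let $\delta$ be the smallest positive difference between entries of $w$. Let $\rho>0$ be the minimum of
\[
P_{w_A[k\leftarrow s]}(V)-P_{w_A[k\leftarrow s']}(V)
\]
over all lists $A$, shadows $(k,V)$ and entries $s<s'$ of $w$. Write $\tau(A,k,V)=P_{w_A[k\leftarrow\min w_A]}(V)$.

By Assumption~\ref{ass}, there is $\xi>0$ with the following property. If a law $Q$ is within total variation $\xi$ of $P_{w_A}$, then $\hat x=\Phi(Q)$ satisfies, for all shadows,
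\begin{equation}\label{eq:acc}
\|\hat x-w_A\|_\infty<\delta/2,\qquad |P_{\hat x[k\leftarrow\min\hat x]}(V)-\tau(A,k,V)|\le\rho/4 .
\end{equation}
Let $\mathcal F_m$ be the event that every empirical law used in epoch $m$, recomputed from the uncorrupted outcomes, is within total variation $\sqrt{m/N}$ of its mean. Here $N\le2^{m+1}$ is its sample size. Hoeffding's inequality and a union bound over lists, subsets of $\cY$ and $N$ give $\PP(\mathcal F_m^c)=O(2^me^{-2m})$.

Put $N_m=\lceil64m/\rho^2+4(C+C_0)/\rho\rceil$. Let $m_1$ be the least positive integer such that all $m\ge m_1$ satisfy
\[
\sqrt{m2^{-m}}+C2^{-m}\le\xi,\qquad KLN_m<2^m .
\]
Then $2^{m_1}=O(1+C+C_0)$. Call a list \emph{correct} if it consists of $A^*$ in nonincreasing order of attraction. A correct list has zero regret. Fix $m\ge m_1$ and assume $\mathcal F_m$. Then \eqref{eq:acc} holds for every application of $\Phi$ in epoch $m$.

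\paragraph{The next candidate is correct.} If some triple remains open, all items are estimated with error below $\delta/2$, and the claim follows.

Suppose instead that no triple is open. If $A\ne A^*$ as sets, some $e\notin A$ has $w_e>\min w_A$. For the shadow $(k,V)$ in the hypothesis and $B=A[k\leftarrow e]$,
\[
Q_B(V)-\sqrt{m/N(B)}-C_0/N(B)\le P_{w_B}(V)\le\tau(A,k,V)-\rho .
\]
By \eqref{eq:acc}, the triple $(k,V,e)$ is open, a contradiction. So $A=A^*$ as sets, and sorting by $\hat x$ makes it correct.

\paragraph{A correct candidate is cheap to check.} Suppose $A$ is correct. For any shadow and any $e\notin A$, we have $P_{w_B}(V)\ge\tau(A,k,V)+\rho$. If $N(B)\ge N_m$, then
\[
Q_B(V)-\sqrt{\frac m{N(B)}}-\frac{C_0}{N(B)}
\ge P_{w_B}(V)-2\sqrt{\frac m{N(B)}}-\frac{C+C_0}{N(B)}\ge\tau(A,k,V)+\frac\rho2,
\]
so the triple is not open. Thus only lists with $N(B)<N_m$ are probed. There are at most $KLN_m<2^m$ probes, and no triple remains open.

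\paragraph{Summation.} Epoch $m$ has at most $(L+2)2^m$ rounds. Epochs $m\le m_1$ cost $O(1+C+C_0)$. Later epochs in which $\mathcal F_{m-1}\cap\mathcal F_m$ fails cost $O(\sum_m4^me^{-2m})=O(1)$ in expectation.

In all other epochs, regret comes only from probes with $N(B)<N_M$, where $M=\lceil\log_2T\rceil$. Counts are never reset and there are finitely many lists. So there are $O(N_M)=O(\log T+C+C_0)$ such probes. \qed

\section{Proof of Theorem~\ref{thm:imp}}
We combine the standard hiding argument \citep{liushroff,he,wangattack} with Gale's feasibility theorem \citep{gale}, in its form without capacities. It states that if $\psi:\cY\to\mathbb R$ sums to zero and $\sum_{y\in V}\psi(y)\le0$ for every $V$ with no entering edge, then some nonnegative flow on $G$ has inflow minus outflow equal to $\psi$ at every vertex.

Let $0<\varepsilon<1/4$. Let $\lambda$ equal $3/4$ on items $1,\dots,K-1$, equal $1/2$ on item $K$, equal $1/2-\varepsilon$ on item $e=K+1$, and equal $1/4$ elsewhere. Let $w$ agree with $\lambda$ except that $w_e=1/2+\varepsilon$.

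For a list $A$ containing $e$, the function $\psi=P_{\lambda_A}-P_{w_A}$ satisfies Gale's condition by hypothesis. Take a corresponding flow $\phi_A$ and remove its cycles. The outflow at each vertex is then at most $\|\psi\|_1$. By continuity and full support, we can fix $\varepsilon$ so small that $\|\psi\|_1\le\min_yP_{w_A}(y)$ for all such $A$.

An attacker can therefore change $y$ to $y'$ with probability $\phi_A(y,y')/P_{w_A}(y)$. This uses at most one edge per round, and the report has law $P_{\lambda_A}$. On lists without $e$, the two instances already have the same law.

By Assumption~\ref{ass}, there is $\gamma>0$ such that lists with $e$ have regret at least $\gamma$ under $\lambda$, and lists without $e$ have regret at least $\gamma$ under $w$. Let $N$ count the displays of $e$. Under $\lambda$ without attack, $\EE N\le R_0/\gamma$, so $\PP(N\le C)\ge1/2$.

Under $w$, attack the first $C$ displays of $e$ as above. The agent's observations have the same law as under $\lambda$ until it chooses $e$ for the $(C+1)$-th time. So again $\PP(N\le C)\ge1/2$, and $R(T)\ge\gamma(T-C)/2$. \qed

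\section{Proof of Theorem~\ref{thm:dich}}
Assume (i), and let $V$ be the set of outcomes not reachable from $k$. It is unforgeable, contains $k+1$, and omits $k$. The probability $P_x(j)$ does not depend on $x_k$ for $j<k$, and strictly decreases in $x_k$ for $j>k$. So $(k,V)$ is a witness, which gives (ii).

Theorem~\ref{thm:agn} shows that (ii) implies (iii), and (iii) clearly implies (iv).

Now suppose (i) fails. An unforgeable set containing $k+1$ must contain $k$, since otherwise a path from $k$ to $k+1$ would enter it. Every nonempty unforgeable set is therefore a prefix $[j]$. Its probability $1-\prod_{i\le j}(1-x_i)$ is nondecreasing in $x$, so Theorem~\ref{thm:imp} applies. An algorithm satisfying (iv) has $R_0=o(T)$ on $\lambda$. A budget of $o(T)$ then forces linear regret on $w$, contradicting (iv). \qed

\section{Proof of Theorem~\ref{thm:lower}}
\paragraph{Part (a).} Call the given instance $\lambda$; the quantities $f^*$ and $\Delta_e$ refer to it. Fix $e>K$. Let $w$ agree with $\lambda$ except that $w_e=\lambda_K+s$, where $s>0$. Since $\lambda_{K-1}>\lambda_K$, this is an instance. Under $w$, lists without $e$ have regret at least some $\gamma>0$.

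Put $\kappa=(1-w_e)/(1-\lambda_e)$. As $\lambda_K<f^*\le1/2$, we can choose $s$ so small that $\kappa\ge1/2$ and $1-\kappa\le2\Delta_e$.

Fix $0<\varepsilon<1/q$ and let $C=\lceil T^\varepsilon\rceil$. Under $w$, during the first $C$ displays of $e$, the attacker deletes a click on $e$ with probability $1-\lambda_e/w_e$. Suppose $e$ is at position $k$ of a list $A$. Write $P=P_{\lambda_A}$ and $\pi=P(\{k+1,\dots,K\})\le f^*$. The law $Q$ of the report is
\[
Q(j)=P(j)\ \ (j\le k),\qquad Q(j)=\kappa P(j)\ \ (k<j\le K),\qquad Q(K+1)=P(K+1)+(1-\kappa)\pi .
\]
Since $Q(K+1)\ge1/2$,
\[
\mathrm{KL}(P\|Q)\le\sum_j\frac{(P(j)-Q(j))^2}{Q(j)}=(1-\kappa)^2\Big(\frac\pi\kappa+\frac{\pi^2}{Q(K+1)}\Big)\le12f^*\Delta_e^2 .
\]
Let $N_e$ count the displays of $e$, and let $\mathcal B=\{N_e\le C\}$. The regret guarantee gives $\PP_\lambda(\mathcal B)\to1$ without attack. Under the attack on $w$ it gives
\[
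\PP_w(\mathcal B)\le\frac{D(w)(1+C)^q\log^qT}{\gamma(T-C)}=T^{-1+q\varepsilon+o(1)}.
\]
Stop the interaction at time $T$, or when $e$ is chosen for the $(C+1)$-th time, before that report is seen. The stopped history determines $\mathcal B$. The chain rule and data processing for relative entropy, as in \citep{kaufmann}, give
\[
12f^*\Delta_e^2\,\EE_\lambda N_e\ge\PP_\lambda(\mathcal B)\log\frac1{\PP_w(\mathcal B)}-\log2\ge(1-q\varepsilon-o(1))\log T .
\]
By \eqref{eq:def}, the regret on $\lambda$ is at least $\frac12\sum_{e>K}\Delta_e\EE_\lambda N_e$. Letting $\varepsilon\to0$ proves (a).

\paragraph{Part (b).} Put $s=4b/K$, $r=\min\{q,K\}$ and $\varepsilon=24rs$. Then $Ks\le1/50$ and $\varepsilon<1/2$. Let $\lambda$ equal $2s$ on $[K]$ and $s$ elsewhere. For a $K$-subset $B$ of $\{K+1,\dots,L\}$, let $w^B$ equal $4s$ on $B$ and $(1+\varepsilon)\lambda$ elsewhere.

All these instances satisfy $\beta\ge1-(1-s)^{K-1}\ge Ks/4=b$, and their gaps do not depend on $L$. By \eqref{eq:def}, sets other than $[K]$ have regret at least $s/2$ under $\lambda$. Likewise, the set $[K]$ has regret at least $Ks/2$ under $w^B$.

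\emph{The attack.} If a list $A$ has at most $r$ items of $B$, then for every $j\le K$,
\[
\frac{P_{w^B_A}(j)}{P_{\lambda_A}(j)}
\ge(1+\varepsilon)\Big(1-2\sum_{a\in A}(w^B_a-\lambda_a)\Big)
\ge(1+\varepsilon)(1-6rs-4\varepsilon Ks)\ge(1+\varepsilon)\Big(1-\frac\varepsilon2\Big)\ge1 .
\]
On such lists, the attacker deletes a click at $j$ with probability $1-P_{\lambda_A}(j)/P_{w^B_A}(j)$, so the report has law $P_{\lambda_A}$. On other lists it does nothing. When the displayed set is $[K]$, a deletion occurs with probability at most $2\varepsilon Ks=48rKs^2$.

\emph{The choice of $B$.} Let $T=L^{q+1}$ and $L\to\infty$. Let $N$ count the rounds whose displayed set differs from $[K]$. Under $\lambda$ without attack, Markov's inequality gives
\[
\PP(N>N_0)\le1/8,\qquad N_0:=16D(s)(L\log T)^q/s=o(T).
\]
Choose $B$ uniformly and independently of this run. A fixed list has more than $r$ items of $B$ with probability at most $(K^2/(L-K))^{q+1}$; the probability is zero if $r=K$. This bound times $N_0$ tends to zero. So for large $L$ there is a fixed $B$ such that the event
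\[
\mathcal B=\{N\le N_0,\ \text{and no displayed list has more than $r$ items of $B$}\}
\]
has probability at least $3/4$ under $\lambda$. It has the same probability under the attack on $w^B$, because the observations have the same law until a list with more than $r$ items of $B$ is chosen.

\emph{The budget.} By Markov's inequality, with probability at least $3/4$ there are at most $192rKs^2T$ deletions in rounds displaying $[K]$. So with probability at least $1/2$, the event $\mathcal B$ holds and the attacker makes at most $C:=\lceil N_0+192rKs^2T\rceil$ deletions in all. Stopping the attacker after $C$ deletions does not affect these runs. Therefore
\[
\frac{Ks}4(T-N_0)\le R(T)\le\alpha C+o(T).
\]
Dividing by $T$ and letting $L\to\infty$ gives $\alpha\ge1/(768rs)\ge K/(3072\,q\,b)$. \qed

\end{document}
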